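# Nearly optimal acceleration of parallel hybrid approximants from farthest projections in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** A parallel hybrid method computes one candidate for each of $M\ge2$ problems and keeps only the farthest one. We determine, up to a factor $\sqrt{\ln 2M}$, how fast a deterministic method with this information can be when the candidates are projections onto closed convex sets with a common point. We construct an inertial shrinking projection algorithm that converges strongly to the common point nearest to the starting point. After $n\gtrsim M\ln 2M$ farthest projections, its largest distance to the sets is $O(R\sqrt{M\ln 2M}/n)$, where $R$ is the initial distance to the intersection. If Lagrange multipliers exist, the error in norm has the same order, with their total size in place of $R$. In infinite dimensions, both orders are optimal up to the logarithm. The construction also minimizes a maximum of $M$ convex functions with $L$-Lipschitz gradients to accuracy $\varepsilon$ in $O(M\ln^2 2M+\sqrt{M\ln(2M)LR^2/\varepsilon})$ first-order calls, given $M$, $L$ and a bound $R$ on the distance to a minimizer. This is again optimal up to logarithms of $M$. All bounds count oracle calls, not arithmetic operations.

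**Keywords:** parallel hybrid projection; farthest projection; inertial extrapolation; strong convergence; oracle complexity

**Mathematics Subject Classification:** 47J25, 65K05, 90C25, 90C60

## 1. Introduction

Many models ask for a point that solves several equilibrium problems or fixed point problems at once. Under the usual hypotheses each problem has a closed convex solution set, and the task is to reach the intersection of these sets. In a Hilbert space one wants an iteration that converges in norm and does so quickly.

In 2008, Takahashi et al. [14] obtained strong convergence by projecting the starting point onto shrinking outer approximations of the solution set. Hieu et al. [6] used hybrid projections in a parallel scheme, in which every problem produces a candidate and only the farthest candidate is passed on. Arfat et al. [1] added inertial extrapolation and demimetric operators in order to obtain fast strong convergence. Their evidence for the speed is numerical.

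The basic instance of this architecture has $M$ closed convex sets and uses their metric projections as candidates. The usual analysis bounds the best residual after $n$ steps by $O(R/\sqrt n)$. A Polyak-type method with momentum has this order at its last iterate [15]. For subspaces, Borodin and Kopecká [3] studied iterated farthest projections under a source condition on the starting point. Already for two subspaces, the power $n^{-1/2}$ cannot be improved for that iteration. Reich and Zalas [12] proved that this power is sharp for cyclic projections.

If all $M$ candidates may be used in every round, Nesterov's minimax method [11, Section 2.3] gives $O(R/n)$. Carmon et al. [5] treat the model in which any chosen component can be examined. The farthest candidate gives much less information, namely one subgradient of a nonsmooth function. For a broad class of piecewise smooth functions, Zhang and Sra [16] exploited the fact that two of any $M+1$ calls hit the same piece, and Lin and Zhang [8] accelerated this approach. To our knowledge, the guarantees obtained in this way are linear in $M$. For the present problem this means the order $MR/n$, which improves on $R/\sqrt n$ only after $M^2$ calls.

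It is therefore natural to ask how much acceleration the farthest candidate permits. We prove that, for deterministic methods in infinite dimensions, the best possible residual after $n$ calls is

$$
R\,\min\Big\{\frac1{\sqrt n},\ \frac{\sqrt M}{n}\Big\},
$$

up to a factor $O(\sqrt{\ln 2M})$ for convex sets and up to a constant for affine sets. Acceleration thus begins after about $M$ calls. The algorithm for convex sets converges strongly, does not need $R$, and builds its shrinking sets from the same half-spaces as [1]. We also determine, up to logarithms of $M$, the deterministic first-order complexity of minimizing a maximum of $M$ smooth convex functions.

The outer iteration is in the spirit of Lan's accelerated level method [7] and of the use of local solvers in [5]. The new part is a local search. With $T=O(M\ln 2M)$ calls it does the work of one gradient step for a function whose smoothness constant is $T$ times smaller. The search cuts through Gaussian barycenters, which were used for nested convex bodies by Bubeck et al. [4]. Its efficiency comes from the observation that the margin of a cut grows with the distance of its normal from a subspace of dimension $O(M)$.

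Section 2 describes the information model and collects the tools. Section 3 contains the algorithms and their analysis. Section 4 gives the examples that prove the lower bounds, and Section 5 concludes.

## 2. Preliminaries

Let $\mathcal H$ be a real Hilbert space. For a nonempty closed convex set $K$, we write $\Pi_K$ for the metric projection, $d(\cdot,K)$ for the distance and $N_K$ for the normal cone. The letter $c$ denotes absolute constants. We fix a starting point $p_0\in\mathcal H$ and an integer $M\ge2$, and put

$$
T=\lceil 300M\ln 2M\rceil .
$$

**Assumption 2.1.** *Let $F=\max_{1\le i\le M}F_i$, where $F_i:\mathcal H\to\mathbb R$. We use the following conditions.*

*(H1) Each $F_i$ is convex and has an $L$-Lipschitz gradient, where $L>0$.*

*(H2) $L=1$, each $F_i$ is nonnegative, and $\Gamma=\{F=0\}\neq\emptyset$. In this case we write*
$$
p_*=\Pi_\Gamma p_0,\qquad R=\|p_*-p_0\|,\qquad r(x)=\sqrt{2F(x)} .
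$$

*(H3) $F_i=\frac12d(\cdot,K_i)^2$ for closed convex sets $K_i$, and $p_0-p_*=\sum_iu_i$ for some $u_i\in N_{K_i}(p_*)$. In this case we write $B=\sum_i\|u_i\|$.*

A *call* at $y$ returns the affine minorant

$$
\ell_y(z)=F(y)+\langle\nabla F_i(y),z-y\rangle
$$

of $F$, for one index $i$ with $F_i(y)=F(y)$. The index need not be disclosed, and ties may be broken arbitrarily.

**Example 2.2.** (a) Let $K_1,\dots,K_M$ be closed convex sets with a common point, and let $F_i=\frac12d(\cdot,K_i)^2$. Then (H1) and (H2) hold, and $r(x)=\max_id(x,K_i)$. A call at $y$ is equivalent to receiving a farthest point $\bar v$ among $\Pi_{K_1}y,\dots,\Pi_{K_M}y$. Moreover,

$$
\ell_y(z)\le0\iff\|\bar v-z\|\le\|y-z\|,
$$

which is the hybrid cut of [1]. For subspaces, (H3) is the source condition of [3, 12].

(b) Consider equilibrium problems on a closed convex set $K$ with bifunctions $g_i(x,y)=\varphi_i(y)-\varphi_i(x)$. Suppose that the $\varphi_i:K\to\mathbb R$ are convex, lower semicontinuous and have a common minimizer. For $\mu>0$ put

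$$
F_i(x)=\min_{v\in K}\Big\{\mu\big(\varphi_i(v)-\min_K\varphi_i\big)+\tfrac12\|x-v\|^2\Big\}.
$$

The minimizer $v_i(x)$ is the extragradient candidate, and $\nabla F_i(x)=x-v_i(x)$. Conditions (H1) and (H2) hold, $\Gamma$ is the common solution set, and $\max_i\|x-v_i(x)\|\le r(x)$. Here the candidates are ranked by $F_i$, so the optimal values must be known.

**Lemma 2.3.** [2, Theorem 18.15] *Under (H1), if $\ell_y$ comes from the index $i$, then for all $x$*

$$
\frac1{2L}\|\nabla F_i(x)-\nabla\ell_y\|^2\le F_i(x)-\ell_y(x)\le\frac L2\|x-y\|^2 .
$$

*Under (H2), the choice $x=y-\nabla\ell_y$ gives $\|\nabla\ell_y\|^2\le2F(y)$.*

Let $W$ be a polyhedron in a Hilbert space, that is, a finite intersection of closed half-spaces. Choose a finite-dimensional subspace $V$ containing their normals, and a centered Gaussian vector $\zeta$ in $V$ with covariance $\frac1{16}Id$. Define $\gamma(W)=\mathbb P(\zeta\in W)$. If $\gamma(W)>0$, the *barycenter* of $W$ is $\mathbb E(\zeta\mid\zeta\in W)$. Neither quantity depends on $V$.

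**Lemma 2.4.** *The following statements hold.*

*(1) If a closed half-space $H$ contains the barycenter of $W$, then $\gamma(W\cap H)\ge e^{-1}\gamma(W)$.*

*(2) For slabs $Z_j=\{\zeta:|\langle a_j,\zeta\rangle|\le b_j\}$, finite in number, $\gamma(\bigcap_jZ_j)\ge\prod_j\gamma(Z_j)$.*

*(3) If the polyhedron $Z$ satisfies $Z=-Z$, then $\gamma(w+Z)\ge e^{-8\|w\|^2}\gamma(Z)$ for every $w$.*

*(4) $\gamma(\{\zeta:\langle w,\zeta-w\rangle\ge0\})\le e^{-8\|w\|^2}$ for every $w$.*

Part (1) is Grünbaum's inequality for log-concave measures [9, Lemma 5.12], and (2) is Šidák's inequality [13]. Part (3) follows by averaging the Gaussian density at $w+\zeta$ and $w-\zeta$. Part (4) is the usual Gaussian tail bound.

## 3. Algorithm and convergence analysis

We begin with the local search. It tries to find a point near $\bar y$ at which $F\le\lambda+\delta$.

---

**Procedure** $\mathrm{Search}(\bar y,J,\lambda,\delta)$

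**Input:** $\lambda\in\mathbb R$, $\delta>0$, and $\bar y\in J$, where $J$ is a closed half-space or $\mathcal H$.

**Initialization:** Put $y(v)=\bar y+\sqrt{\delta/L}\,v$. Let $W=\mathcal H\times\mathbb R^M$, with points $w=(v,t)$. Start with an empty list $m_1,m_2,\dots$ of stored affine functions on $\mathcal H$.

**Repeat** the following steps, and return *failure* as soon as $T$ cuts have been made.

1. Let $\bar w$ be the barycenter of $W$. Let $\hat w=(\hat v,\hat t)$ be its projection onto
$$
P=\{(v,t):\ y(v)\in J,\ \ m_j(v)+4Tt_j\le0\text{ for every stored }m_j\}.
$$
To *cut with $a$* means to replace $W$ by $\{w\in W:\langle a,w-\bar w\rangle\le0\}$.

2. If $\|\bar w-\hat w\|>1/(12T)$, cut with $a=\bar w-\hat w$ and go to 1.

3. Make a call at $y=y(\hat v)$. If $F(y)\le\lambda+\delta$, return *success* and $y$. Otherwise define $m(v)=(\ell_y(y(v))-\lambda)/\delta$.

4. Look for a stored $m_j$ with
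$$
|m(0)-m_j(0)|\le T,\qquad\|\nabla m-\nabla m_j\|\le2\sqrt T. \tag{3.1}
$$
If there is one, cut with $a=\nabla\psi$, where $\psi(v,t)=m(v)-m_j(v)-4Tt_j$. If there is none, store $m$.

---

The main algorithm places this search inside a shrinking projection scheme. Its counter starts at $48$ so that $\alpha_k\le1/2$.

---

**Algorithm 1** Accelerated Parallel Hybrid Algorithm

**Initialization:** Put $D_0=\mathcal H$ and $q_0=p_0$. For $0\le s<2T$ compute
$$
D_{s+1}=\{z\in D_s:\ell_{q_s}(z)\le0\},\qquad q_{s+1}=\Pi_{D_{s+1}}p_0 .
$$
Set $k=48$ and $C_k=D_{2T}$. Let $x_k$ minimize $F$ over $q_0,\dots,q_{2T-1}$, and put $U_k=F(x_k)$. If $U_k=0$, stop and regard all later iterates as equal to $x_k$.

**Step 1.** Put $\alpha_k=24/k$ and
$$
\begin{cases}
p_k=\Pi_{C_k}p_0,\qquad \rho_k^2=\dfrac{TU_k}{80L\alpha_k};\\[4pt]
Y_k(z)=(1-\alpha_k)x_k+\alpha_kz;\\[2pt]
J_k=\{Y_k(z):2\langle z-p_k,p_k-p_0\rangle\le\rho_k^2\}.
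\end{cases}
$$

**Step 2.** Run $\mathrm{Search}\big(Y_k(p_k),J_k,(1-\alpha_k)U_k,\alpha_kU_k/2\big)$ and put
$$
C_{k+1}=\{z\in C_k:\ell(z)\le0\text{ for every minorant }\ell\text{ received in this search}\}.
$$

**Step 3.** After a success with output $y$, put $x_{k+1}=y$ and $U_{k+1}=(1-\alpha_k/2)U_k$. After a failure, put $x_{k+1}=x_k$ and $U_{k+1}=U_k$. Increase $k$ by one and go to Step 1.

---

The inertia is carried by $Y_k$. If iterations $k-1$ and $k$ succeed, with $x_{j+1}=Y_j(z_j)$ for $j=k-1,k$, then

$$
x_{k+1}=x_k+\frac{k-25}{k}(x_k-x_{k-1})+\alpha_k(z_k-z_{k-1}).
$$

**Theorem 3.1.** *Assume (H1) and (H2). For $n\ge2T$, let $\hat x_n$ be the last iterate $x_k$ that Algorithm 1 computes within $n$ calls. Then:*

*(i) $x_k\to p_*$ and $p_k\to p_*$ strongly;*

*(ii) $r(\hat x_n)\le c\,R\sqrt{M\ln 2M}\,/\,n$;*

*(iii) if (H3) also holds, then*
$$
\|\hat x_n-p_*\|\le c\,\frac{B\sqrt{M\ln 2M}}{n},\qquad r(\hat x_n)\le c\,\frac{BM\ln 2M}{n^2}.
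$$

The algorithm uses neither $R$ nor $B$. The proof rests on two lemmas. The first shows that a failed search excludes a ball of radius proportional to $\sqrt{T\delta/L}$.

**Lemma 3.2.** *Assume (H1). The search is well defined and ends after at least one and at most $2T$ calls.*

*(a) After a success, the output satisfies $y\in J$, $F(y)\le\lambda+\delta$ and $\|y-\bar y\|^2\le T\delta/L$.*

*(b) After a failure, there is no pair consisting of a point $u\in J$ and a subspace $E_0\subset\mathcal H$ of dimension at most $M$ such that $\|u-\bar y\|^2\le T\delta/(40L)$ and*
$$
\ell(u)+\frac1{4L}\,d(\nabla\ell,E_0)^2\le\lambda\quad\text{for every minorant }\ell\text{ received}. \tag{3.2}
$$

*Proof.* **Step 1.** *Termination and part (a).*

By Lemma 2.4(1), applied to both sides of the cutting hyperplane, each cut multiplies $\gamma(W)$ by a number in $[e^{-1},1-e^{-1}]$. At most $T-1$ cuts have been made when $\bar w$ is computed. Parts (1) and (4) of that lemma therefore give $e^{-T}\le e^{-8\|\bar w\|^2}$. Hence at every call

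$$
\|\hat v\|\le\sqrt{T/8}+\frac1{12T}\le\sqrt T .
$$

This proves (a).

The functions $\Phi_i(v)=(F_i(y(v))-\lambda)/\delta$ are convex with $1$-Lipschitz gradients, and $m$ is the linearization of one of them at $\hat v$. For that index,

$$
\Phi_i(0)-T/2\le m(0)\le\Phi_i(0),\qquad\|\nabla m-\nabla\Phi_i(0)\|\le\sqrt T .
$$

Thus two linearizations with the same index satisfy (3.1), and at most $M$ functions are stored. The set $P$ is nonempty because $t$ is unrestricted. Each pass makes a cut, stores a function or returns. So the search ends after at most $T+M\le2T$ calls. The first pass has $\bar w=0\in P$ and makes a call.

**Step 2.** *A point that satisfies every cut with a margin.*

Suppose that the search fails and that $u$ and $E_0$ as in (b) exist. Write $u=y(v^*)$. Then $\|v^*\|^2\le T/40$, and (3.2) becomes

$$
m(v^*)\le-\tfrac14\,d(\nabla m,E_0)^2 \tag{3.3}
$$

for every function $m$ that occurred. Put $t_j^*=\min\{1,-m_j(v^*)/(4T)\}\in[0,1]$ for each stored $m_j$, and let the remaining coordinates of $t^*$ be zero. The point $w^*=(v^*,t^*)$ belongs to $P$ throughout the search, and

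$$
\|w^*\|^2\le T/40+M .
$$

Let $E_1$ be spanned by $E_0$, the gradients of the stored functions and the normal of $J$, if there is one. Put $E=E_1\times\mathbb R^M$, so that $\dim E\le3M+1\le4M$. We claim that every cut, with normal $a$ and barycenter $\bar w$, satisfies

$$
\langle a,\bar w-w^*\rangle\ge\frac{\|a\|}{24T}+\frac12\,d(a,E). \tag{3.4}
$$

For a cut made in line 2, the vector $a=\bar w-\hat w$ is normal to $P$ at $\hat w$, so $a\in E$. Since $w^*\in P$,

$$
\langle a,\bar w-w^*\rangle\ge\|a\|^2\ge\frac{\|a\|}{12T}.
$$

For a cut made in line 4, we have $\|a\|\le2\sqrt T+4T\le6T$. Since $\hat w\in P$ and the call did not succeed, $\psi(\hat w)\ge m(\hat v)>1$. As $\|\bar w-\hat w\|\le1/(12T)$, it follows that $\psi(\bar w)\ge1/2$.

Put $h=d(a,E)=d(\nabla m,E_1)$. Then $h\le d(\nabla m,E_0)$, and $h\le2\sqrt T$ by (3.1). Also by (3.1), $m(v^*)-m_j(v^*)\le3T$. Using (3.3), we obtain

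$$
\psi(w^*)=\max\{m(v^*),\ m(v^*)-m_j(v^*)-4T\}\le\max\{m(v^*),-T\}\le-\frac{h^2}4 .
$$

Consequently

$$
\langle a,\bar w-w^*\rangle=\psi(\bar w)-\psi(w^*)\ge\frac12+\frac{h^2}4\ge\frac14+\frac h2,
$$

which proves (3.4).

**Step 3.** *Comparison of Gaussian measures.*

Let $(b_l)$ be an orthonormal basis of $E$. Let $a_1^\perp,\dots,a_T^\perp$ be the components orthogonal to $E$ of the normals of the cuts. Define

$$
Z=\Big\{\zeta:\ |\langle b_l,\zeta\rangle|\le T^{-2}\ \text{for all }l,\quad|\langle a_s^\perp,\zeta\rangle|\le\tfrac12\|a_s^\perp\|\ \text{for all }s\Big\}.
$$

For $\zeta\in Z$ we have $\|\Pi_E\zeta\|\le2\sqrt M\,T^{-2}\le1/(24T)$. By (3.4), the final polyhedron $W$ therefore contains $w^*+Z$.

A slab of the first kind has measure at least $T^{-2}$. A slab of the second kind covers two standard deviations on each side, so it has measure at least $0.954>e^{-0.05}$. Since $1-e^{-1}<e^{-0.45}$, Lemma 2.4(2) and (3) give

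$$
e^{-0.45T}\ge\gamma(W)\ge e^{-8(T/40+M)}\,T^{-8M}\,e^{-0.05T}.
$$

This says that $T\le40M(1+\ln T)$. However, $T\le301M\ln 2M$ and $M\ge2$ imply

$$
1+\ln T\le6.71+2\ln 2M\le7\ln 2M .
$$

Hence $T\le280M\ln 2M$, contrary to the definition of $T$. ■

The second lemma shows that every iteration improves either the function value or the outer approximation.

**Lemma 3.3.** *Assume (H1). Suppose that $U_k>0$, $F(x_k)\le U_k$, and $C_k$ is nonempty, closed and convex. Perform Steps 1–3 of Algorithm 1 with any $\alpha_k\in(0,1/2]$. Then $F(x_{k+1})\le U_{k+1}$, and:*

*(a) after a success, $x_{k+1}=Y_k(z_k)$ with $\|z_k-p_0\|^2\le\|p_k-p_0\|^2+41\rho_k^2$;*

*(b) after a failure, every $z\in C_{k+1}$ satisfies $\|z-p_0\|^2>\|p_k-p_0\|^2+\rho_k^2$.*

*Proof.* In this search, $\lambda+\delta=(1-\alpha_k/2)U_k$ and $T\delta/L=40\alpha_k^2\rho_k^2$. The first assertion follows. We use the identity

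$$
\|z-p_0\|^2-\|p_k-p_0\|^2=\|z-p_k\|^2+2\langle z-p_k,p_k-p_0\rangle . \tag{3.5}
$$

After a success, Lemma 3.2(a) bounds the two terms on the right at $z=z_k$ by $40\rho_k^2$ and $\rho_k^2$. This proves (a).

Suppose that the search fails and that (3.5) is at most $\rho_k^2$ for some $z\in C_{k+1}$. Since $z\in C_k$, both terms on the right are nonnegative, so each is at most $\rho_k^2$. Thus $u=Y_k(z)$ lies in $J_k$, and $\|u-Y_k(p_k)\|^2\le T\delta/(40L)$.

Put $E_0=\operatorname{span}\{\nabla F_1(x_k),\dots,\nabla F_M(x_k)\}$. Let $\ell$ be a minorant received in the search, with index $i$. Then $\ell(z)\le0$, and Lemma 2.3 gives

$$
\begin{aligned}
\ell(u)&\le(1-\alpha_k)\ell(x_k)\le(1-\alpha_k)\Big(F_i(x_k)-\frac1{2L}\|\nabla\ell-\nabla F_i(x_k)\|^2\Big)\\
&\le(1-\alpha_k)U_k-\frac1{4L}\,d(\nabla\ell,E_0)^2 .
\end{aligned}
$$

This contradicts Lemma 3.2(b). ■

*Proof of Theorem 3.1.*

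**Step 1.** *The algorithm is well defined, and $U_{48}\le R^2/T$.*

Every minorant is nonpositive on $\Gamma$, so all the sets $D_s$ and $C_k$ contain $\Gamma$. Write

$$
\mathcal E(q)=R^2-\|q-p_0\|^2 .
$$

If $q$ is the projection of $p_0$ onto one of these sets, then $\|q-p_*\|^2\le\mathcal E(q)\le R^2$. Moreover, $\mathcal E(q)$ does not increase as the sets shrink.

From $\ell_{q_s}(q_{s+1})\le0$ and Lemma 2.3 we get $F(q_s)\le\sqrt{2F(q_s)}\,\|q_{s+1}-q_s\|$. Therefore

$$
\tfrac12F(q_s)\le\|q_{s+1}-q_s\|^2\le\mathcal E(q_s)-\mathcal E(q_{s+1}). \tag{3.6}
$$

Summation gives $U_{48}\le R^2/T$.

If $U_{48}=0$, then $x_{48}\in\Gamma$ and $\|x_{48}-p_0\|\le R$, so $x_{48}=p_*$ and the theorem holds. Assume from now on that $U_{48}>0$. Then Lemma 3.3 applies to every iteration, with $\rho_k^2=TkU_k/1920$.

Computing $x_{k+1}$ takes at most $2T+2T(k-47)\le2Tk$ calls. Hence

$$
\hat x_n=x_k\quad\text{with}\quad k\ge n/(2T). \tag{3.7}
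$$

**Step 2.** *Proof of (ii).*

Fix $k\ge48$ and consider the iterations $k,\dots,2k-1$. If at least half of them succeed, then

$$
U_{2k}\le(1-6/k)^{k/2}U_k\le U_k/20 .
$$

Otherwise at least $k/2$ of them fail. By Lemma 3.3(b), each failure lowers $\mathcal E(p_j)$ by at least $TkU_{2k}/1920$. In either case,

$$
U_{2k}\le\max\Big\{\frac{U_k}{20},\ \frac{3840\,\mathcal E(p_k)}{Tk^2}\Big\}. \tag{3.8}
$$

Thus $V_k=Tk^2U_k$ satisfies $V_{2k}\le\max\{V_k/5,\,15360R^2\}$, and $V_{48}\le2304R^2$. Induction along $k=48\cdot2^j$ and the monotonicity of $(U_k)$ give

$$
F(x_k)\le U_k\le\frac{cR^2}{Tk^2}\qquad(k\ge48). \tag{3.9}
$$

Together with (3.7), this proves (ii).

**Step 3.** *Proof of (i).*

We claim that

$$
\|x_k-p_0\|^2\le\|p_k-p_0\|^2+82\rho_k^2 . \tag{3.10}
$$

This holds for $k=48$, because $x_{48}$ is the projection of $p_0$ onto a superset of $C_{48}$. A failure leaves the left side unchanged and does not decrease the right side. After a success, convexity and Lemma 3.3(a) give

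$$
\|x_{k+1}-p_0\|^2\le\|p_k-p_0\|^2+\big(82(1-\alpha_k)+41\alpha_k\big)\rho_k^2\le\|p_{k+1}-p_0\|^2+82\rho_{k+1}^2,
$$

since $\rho_{k+1}^2\ge(1-\alpha_k/2)\rho_k^2$. This proves (3.10).

By (3.9), $\rho_k\to0$ and $F(x_k)\to0$. Hence $\limsup_k\|x_k-p_0\|\le R$, and every weak cluster point of $(x_k)$ lies in $\Gamma$. Such a point is within distance $R$ of $p_0$, so it equals $p_*$. Thus $x_k\rightharpoonup p_*$ and $\|x_k-p_0\|\to R$, which imply $x_k\to p_*$. Finally,

$$
\|p_k-p_*\|^2\le\mathcal E(p_k)\le\mathcal E(x_k)+82\rho_k^2\to0 .
$$

**Step 4.** *Proof of (iii).*

Under (H3), $\langle u_i,x-p_*\rangle\le\langle u_i,x-\Pi_{K_i}x\rangle\le\|u_i\|\,r(x)$ for every $x$. Therefore

$$
\mathcal E(x)+\|x-p_*\|^2=2\langle p_0-p_*,x-p_*\rangle\le2B\,r(x). \tag{3.11}
$$

With (3.6), this gives $\mathcal E(q_{s+1})\le\mathcal E(q_s)-\mathcal E(q_s)^2/(16B^2)$, and hence $\mathcal E(q_T)\le16B^2/T$. Summing (3.6) over $T\le s<2T$ now yields

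$$
U_{48}\le32B^2/T^2 . \tag{3.12}
$$

From (3.10) and (3.11),

$$
\mathcal E(p_k)+\|x_k-p_*\|^2\le3B\sqrt{U_k}+\frac{82\,TkU_k}{1920}. \tag{3.13}
$$

Let $k\ge6560$ and suppose that $U_{2k}>U_k/20$. Then (3.8) and (3.13) give

$$
U_k\le\frac{76800\,\mathcal E(p_k)}{Tk^2}\le\frac{cB\sqrt{U_k}}{Tk^2}+\frac{3280}{k}U_k,
$$

so that $U_k\le cB^2/(T^2k^4)$. It follows that $V_k'=T^2k^4U_k$ satisfies

$$
V'_{2k}\le\max\{\tfrac45V'_k,\ cB^2\}\qquad(k\ge6560).
$$

By (3.12), $V'_k\le cB^2$ for $48\le k\le6560$. Induction and monotonicity give $U_k\le cB^2/(T^2k^4)$ for all $k\ge48$. Then (3.13) gives $\|x_k-p_*\|^2\le cB^2/(Tk^2)$. Both estimates in (iii) follow from (3.7). ■

Lemma 3.3 needs only (H1). It therefore also applies to minimization when the optimal value is unknown and the functions have no common minimizer.

**Theorem 3.4.** *Assume (H1), and suppose that $F$ attains its minimum $F_*$. Let $M$, $L$ and $\varepsilon>0$ be given.*

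*(i) Given $R>0$ such that some minimizer lies within distance $R$ of $p_0$, a deterministic method finds $x$ with $F(x)-F_*\le\varepsilon$ in at most*
$$
c\Big(M\ln^2 2M+\sqrt{M\ln(2M)\,LR^2/\varepsilon}\Big)\quad\text{calls}.
$$

*(ii) Given instead $\mu>0$ such that $F-F_*\ge\frac\mu2d(\cdot,\operatorname{argmin}F)^2$, and $\Delta_0\ge\max\{F(p_0)-F_*,\varepsilon\}$, it suffices to make*
$$
c\Big(M\ln 2M+\sqrt{M\ln(2M)\,L/\mu}\Big)\ln\frac{2\Delta_0}{\varepsilon}\quad\text{calls}.
$$

*Proof.* (i) Let $\mathcal B$ be the closed ball of radius $R$ about $p_0$. Put $y_0=p_0$. For $1\le s\le M$, let $y_s$ minimize $\max_{j<s}\ell_{y_j}$ over $\mathcal B$. Two of these $M+1$ points, say $y_j$ and $y_s$ with $j<s$, receive the same index. Lemma 2.3 gives

$$
F(y_s)\le\ell_{y_j}(y_s)+2LR^2\le F_*+2LR^2 .
$$

So the best of these points has error at most $2LR^2$.

Suppose that we have $x$ and $\Delta>0$ with $F(x)-F_*\le\Delta$. We describe a stage that replaces $\Delta$ by $3\Delta/4$. Put $\theta=F(x)-\Delta/2$. Apply Steps 1–3 of Algorithm 1 to $F-\theta$, starting from $x$, $U=\Delta/2$ and $C=\mathcal H$, with the constant parameter

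$$
\alpha=\min\Big\{\frac12,\sqrt{\frac{T\Delta}{LR^2}}\Big\}.
$$

Stop when $U\le\Delta/4$ or $C\cap\mathcal B=\emptyset$. In the first case the value of $F$ has fallen by at least $\Delta/4$. In the second case $F_*>\theta$, because $C\supset\{F\le\theta\}$, and so the current error is less than $\Delta/2$.

There are at most $2/\alpha$ successes. Each failure increases $d(p_0,C)^2$ by at least $T\Delta/(320L\alpha)$, so there are at most $1+320\alpha LR^2/(T\Delta)$ failures. The stage therefore takes at most

$$
c\Big(T+\sqrt{TLR^2/\Delta}\Big) \tag{3.14}
$$

calls. Start with $\Delta=2LR^2$ and repeat until $\Delta\le\varepsilon$. The stages with $\Delta>LR^2/T$ cost $O(T\ln T)$ in total. For the others, the second term in (3.14) dominates, and the geometric sum is $O(\sqrt{TLR^2/\varepsilon})$.

(ii) Start with $\Delta=\Delta_0$. Before each stage, move $p_0$ to the current point and put $R^2=2\Delta/\mu$. Then (3.14) becomes $c(T+\sqrt{TL/\mu})$, and $O(\ln(2\Delta_0/\varepsilon))$ stages suffice. ■

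For affine sets there is a simpler variant without the logarithm. Whenever a call at $y$ returns the farthest projection $\bar v\ne y$, we record the hyperplane $\{z:\langle y-\bar v,z-\bar v\rangle=0\}$, which contains $\Gamma$.

---

**Algorithm 2** Averaged Parallel Hybrid Algorithm for Affine Sets

For $k=1,2,\dots$ perform the following steps. Stop if a call shows that the queried point lies in $\Gamma$.

**Step 1.** Let $z_k$ be the projection of $p_0$ onto the intersection of all recorded hyperplanes, with $z_1=p_0$. Make a call at $z_k$ and put $r_k=r(z_k)$.

**Step 2.** Put $A_k=\sum_{s\le k}r_s^{-1}$ and $y_k=A_k^{-1}\sum_{s\le k}r_s^{-1}z_s$. Make a call at $y_k$.

---

**Theorem 3.5.** *Let $K_1,\dots,K_M$ be closed affine subspaces with a common point. Within $2k$ calls, Algorithm 2 either finds a common point or gives $r(y_k)\le\sqrt{2M}\,R/k$.*

*Proof.* The hyperplane recorded at $z_s$ has distance $r_s$ from $z_s$. Hence $\|z_{s+1}-p_0\|^2\ge\|z_s-p_0\|^2+r_s^2$. It follows that $\sum_{s\le k}r_s^2\le R^2$, and Hölder's inequality gives $A_k\ge k^{3/2}/R$.

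The maps $G_i=Id-\Pi_{K_i}$ are affine. Therefore

$$
S_i(j):=A_jG_i(y_j)=\sum_{s\le j}r_s^{-1}G_i(z_s),
$$

and every summand has norm at most $1$. Put $S_i(0)=0$.

Let $i$ be the index of the call at $y_j$, so that $i$ maximizes $\|S_i(j)\|$. Let $j'<j$ be the last time at which the call in Step 2 had this index, with $j'=0$ if there is none. The hyperplane recorded at $y_{j'}$ forces $G_i(z_s)\perp S_i(j')$ for all $s>j'$. Consequently

$$
\max_l\|S_l(j)\|^2-\max_l\|S_l(j-1)\|^2\le\|S_i(j)\|^2-\|S_i(j-1)\|^2\le2(j-1-j')+1 .
$$

For each index, the gaps $j-j'$ with $j\le k$ add up to at most $k$. Summation gives $A_k^2\,r(y_k)^2\le2Mk$, and the result follows. ■

**Remark 3.6.** The results count calls. One call compares $M$ candidates, which may be computed in parallel, and transmits one of them. The barycenters used by Algorithm 1 are Gaussian integrals in dimension at most $T$, independently of $\dim\mathcal H$ and of the accuracy. We assume that these integrals and the projections onto polyhedra are computed exactly. The constants are large, and we make no claim about running time in practice.

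## 4. Worst-case examples and results

In this section $\mathcal H$ is infinite-dimensional. A deterministic method may choose its queries and its output as arbitrary functions of the earlier answers, and it may be told the index of each answer. The examples use the resisting oracle of [10] and parallel copies of a chain of the kind used in [11].

**Theorem 4.1.** *Let $M\ge2$, $n\ge1$ and $R>0$. For every deterministic method that makes at most $n$ calls, there are $M$ closed affine subspaces satisfying (H1)–(H3), with $d(p_0,\Gamma)=R$, for which its output $x$ satisfies*

$$
r(x)\ge\frac{R\sqrt{\min\{M,n\}}}{20\,n},\qquad\|x-p_*\|\ge\frac{B\sqrt{\min\{M,n\}}}{20\,n}.
$$

*Proof.* We may assume that $p_0=0$. Put

$$
m=\min\{\lfloor M/2\rfloor,n\},\qquad N=\lceil4n/m\rceil,\qquad\beta=R/\sqrt{mN}.
$$

Then $m\ge\min\{M,n\}/3$ and $N\le5n/m$.

For an orthonormal family $(e_{j,l})_{j\le m,\,l\le N}$, write $x_{j,l}=\langle x,e_{j,l}\rangle$ and $x_{j,0}=\beta$. For $\pi\in\{0,1\}$ define

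$$
K_{j,\pi}=\{x:\ x_{j,l}=x_{j,l-1}\text{ for all }1\le l\le N\text{ with }l\equiv\pi\ (\mathrm{mod}\ 2)\}.
$$

Complete this list to $M$ sets with copies of $\mathcal H$, and break ties by the smallest index. Then $p_*=\beta\sum_{j,l}e_{j,l}$ has norm $R$. The equations of $K_{j,\pi}$ have mutually orthogonal normals $h_{j,l}=e_{j,l}-e_{j,l-1}$, where $e_{j,0}=0$.

Suppose that $y_{j,l}=0$ for all $l>\nu_j$. Then $d(y,K_{j,\pi})$ depends only on the coordinates with $l\le\nu_j$. Moreover, $y-\Pi_{K_{j,\pi}}y$ involves only the vectors $e_{j,l}$ with $l\le\nu_j+1$.

We can therefore choose the family while the method runs. Let $\nu_j$ count the vectors already chosen in chain $j$. At a query, treat all unchosen coordinates as zero and determine the farthest set. Choose at most one new vector, in its chain, orthogonal to the vectors already chosen and to all queries so far, including the present one. At the end, choose the remaining vectors orthogonal to all queries and to the output $x$. All answers are correct for the resulting sets, and at most $n\le mN/4$ of the coordinates $x_{j,l}$ with $l\ge1$ are nonzero.

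Some chain has a zero coordinate. For this chain, $\sum_l(x_{j,l}-x_{j,l-1})^2\ge\beta^2/N$. Since $\|h_{j,l}\|^2\le2$,

$$
2r(x)^2\ge d(x,K_{j,0})^2+d(x,K_{j,1})^2\ge\frac{\beta^2}{2N}.
$$

Thus $r(x)\ge R/(2N\sqrt m)\ge R\sqrt m/(10n)$, which gives the first bound.

Next, $p_*=\beta\sum_{j,l}(N-l+1)h_{j,l}$. Grouping the terms by $j$ and by the parity of $l$ verifies (H3) with

$$
B\le2m\beta N^{3/2}=2\sqrt m\,NR .
$$

Finally, $\|x-p_*\|^2\ge\beta^2(mN-n)\ge\frac34R^2$. Hence $\|x-p_*\|\ge B\sqrt{3m}/(20n)$, which gives the second bound. ■

**Corollary 4.2.** *A deterministic method that reaches accuracy $\varepsilon$ within $n$ calls on every problem in Theorem 3.4(i) must have*

$$
n\ge\max\Big\{M-1,\ \frac1{40}\sqrt{MLR^2/\varepsilon}\Big\}.
$$

*Proof.* Take $p_0=0$, $\beta=R/\sqrt{M-1}$ and $G>\varepsilon/\beta$. Consider

$$
F(x)=G\max\{0,\ \beta-\langle x,e_1\rangle,\dots,\beta-\langle x,e_{M-1}\rangle\},
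$$

with orthonormal vectors chosen as in the preceding proof. Its minimum $0$ is attained at a point of norm $R$. Each call discloses at most one new vector. After $M-2$ calls, we can choose a remaining vector orthogonal to the output, so the error is at least $G\beta>\varepsilon$. Hence $n\ge M-1\ge M/2$.

Now apply Theorem 4.1 and use the functions $\frac L2d(\cdot,K_i)^2$. This gives $\varepsilon\ge LR^2M/(1600n^2)$. ■

The initialization of Algorithm 1, run for $n$ steps, has best residual at most $2R/\sqrt n$ by (3.6). Together with Theorems 3.1, 3.5 and 4.1, this proves the description of the optimal residual given in the introduction.

## 5. Conclusions

For convex feasibility, the farthest candidate carries enough information for acceleration. An inertial shrinking projection method with a Gaussian local search converges strongly and has residual $O(R\sqrt{M\ln 2M}/n)$ for $n\gtrsim M\ln 2M$. When multipliers exist, it has the corresponding rate in norm. For $n\ge M$, the factor $\sqrt M$ is unavoidable for deterministic methods in infinite dimensions. The same square-root dependence governs the first-order minimization of a maximum of smooth convex functions.

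The analysis uses convex potentials. It does not cover extragradient steps for general pseudomonotone bifunctions, or general demimetric operators. We leave open whether the factor $\sqrt{\ln 2M}$ is necessary for nonaffine sets, and whether a practical selection rule can replace the Gaussian barycenter.
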